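# On the sensitivity to noise of Empirical Bayes estimators with ill-conditioned regressors: arcsine law vs log-normal tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** The scale of a Gaussian prior can be tuned by maximizing the marginal likelihood, or by minimizing an estimate of the Mean Squared Error (MSE) weighted by $(G^\top G)^\gamma$, where $G$ is the regressor matrix. Simulations have suggested that the first choice is the least sensitive to noise. We study the distribution of these estimators for Gaussian noise of known variance and geometrically decaying singular values of $G$, as the dimension grows. At a fixed signal to noise ratio two weights are critical. For $\gamma=1$, the least squares plug-in criterion gives a normalized output error with an arcsine limit law. At $\gamma=2$ the upper tail of the estimated scale changes from polynomial to log-normal. The marginal likelihood also gives a log-normal tail, but with an exponent at most half as large. Finally, when the signal to noise ratio diverges as well, and under a tightness condition on the true parameter, $\gamma=2$ is the only positive exponent equivalent to the marginal likelihood.

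## 1. INTRODUCTION

Kernel-based system identification describes an impulse response by a Gaussian prior whose hyperparameters are learnt from data [Pillonetto and De Nicolao, 2010, Chen et al., 2012]. The resulting estimate depends on how much noise this learning step lets through.

Aravkin et al. [2012] considered $m$ parameters with prior $N(0,\lambda I)$ and compared four estimators of $\lambda$. One maximizes the marginal likelihood (ML). The others insert the least squares estimate in the MSE with weight $(G^\top G)^\gamma$, $\gamma=0,1,2$, and minimize the result. They proved that, for fixed $m$, ML asymptotically minimizes the MSE with $\gamma=2$. In simulations with logarithmically spaced singular values, ML gave the most concentrated histograms of achieved MSE. A theory for these experiments, and the extension to stable spline kernels, were left open.

Since then, the link with a weighted MSE has been extended to grouped parameters [Aravkin et al., 2014] and used, with excess degrees of freedom, to argue that ML is robust [Pillonetto and Chiuso, 2015]. Limits, convergence rates and second order risks are available for general kernels [Mu et al., 2018, Ju et al., 2020, 2025]. These asymptotic results keep $m$ fixed, so every direction is eventually measured accurately.

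In statistics, Kou and Efron [2002] compared the variability of ML and of Stein's unbiased risk estimate (SURE). Kneip [1994] and Li and Werner [2020] proved upper bounds for SURE with $\gamma=1$. Cavalier and Golubev [2006] and Lucka et al. [2018] documented the instability of unbiased risk estimation in ill-posed problems. To our knowledge, these works give neither the tail exponent of ML nor the dependence of the distribution on $\gamma$.

We ask what the histograms of Aravkin et al. [2012] become when their logarithmic grid of singular values is prolonged, and whether ML is then the estimator least prone to overfitting. Let the squared singular values decay like $e^{-\delta k}$, with fixed signal to noise ratio and bounded true coefficients. For large $m$, and large $t$ up to the order of the condition number of $G^\top G$, the answer is the following.

| Criterion | Behaviour of the estimate $\hat\lambda$ |
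|---|---|
| plug-in, $0\le\gamma<1$ | at least of the order of the condition number |
| plug-in, $\gamma=1$ | the fraction of degrees of freedom used is arcsine distributed |
| $1<\gamma<2$ | $-\log\mathbb P(\hat\lambda>t)\asymp\log t$ |
| ML | $-\log\mathbb P(\hat\lambda>t)\sim(\log t)^2/(4\delta)$ |
| $\gamma=2$ | same order as ML, with a constant at least twice as large |
| $\gamma>2$ | $-\log\mathbb P(\hat\lambda>t)\asymp t^{\min(\gamma-2,1)}$ |

Thus ML is far more stable than the rules with $\gamma=0,1$. It is, however, more likely than the rule with $\gamma=2$ to overestimate $\lambda$ grossly. The rows with $\gamma>1$ also hold for SURE.

Some ingredients have precedents. The weight $(G^\top G)^2$ appears in minimax ridge regression [Strawderman, 1978]. Random walks were applied to order selection by Woodroofe [1982]. The transition at $\gamma=1$ is related to minimal penalties [Birgé and Massart, 2007, Arlot and Bach, 2009].

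Section 2 defines the estimators and Section 3 gives a finite sample comparison valid for every full rank $G$. Sections 4 and 5 prove the table. Section 6 extends the equivalence between ML and $\gamma=2$ to growing dimension. Section 7 treats the stable spline kernel and Section 8 concludes.

## 2. EMPIRICAL BAYES ESTIMATORS IN SINGULAR VALUE COORDINATES

The data are

$$y=G\bar\theta+v,\qquad y\in\mathbb R^n,\quad\bar\theta\in\mathbb R^m,\quad v\sim N(0,\sigma^2I),$$

where $\sigma$ is known, $\bar\theta$ is deterministic and $G$ is deterministic with full column rank. The prior $N(0,\lambda I_m)$ gives the Bayes estimator

$$\hat\theta(\lambda)=\lambda G^\top(\lambda GG^\top+\sigma^2I)^{-1}y.$$

Let $G=U\,\mathrm{diag}(d_k)V^\top$ be a thin singular value decomposition with $d_1\ge\dots\ge d_m$. Put $s_k=d_k^2/\sigma^2$, $\eta=V^\top\bar\theta$ and $z=U^\top y/\sigma$. Then

$$z_k=\nu_k+\xi_k,\qquad\nu_k=\sqrt{s_k}\,\eta_k,$$

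with independent standard normal $\xi_k$. Define

$$a_k(\lambda)=\frac{\lambda s_k}{1+\lambda s_k},\quad b_k=1-a_k,\quad D(\lambda)=\sum_ka_k,\quad\Lambda(\lambda)=\sum_k\log(1+\lambda s_k).$$

The entries of $V^\top\hat\theta(\lambda)$ are $a_kz_k/\sqrt{s_k}$, and $D$ is the number of degrees of freedom. Note that $\lambda a_k'=a_kb_k$ and $\lambda\Lambda'=D$.

The ML estimator $\hat\lambda_{ML}$ minimizes, over $\lambda\ge0$,

$$\ell(\lambda)=\Lambda(\lambda)-\sum_ka_kz_k^2 .$$

The MSE of $\hat\theta(\lambda)$ with weight $(G^\top G/\sigma^2)^\gamma$ is

$$MSE_\gamma(\lambda)=\sum_ks_k^{\gamma-1}(a_k^2+b_k^2\nu_k^2).\tag{1}$$

Up to constants, $\gamma=0,1,2$ give $MSE_n$, $MSE_n^y$ and $MSE_n^W$ of Aravkin et al. [2012].

We estimate $\nu_k^2$ by $z_k^2-\rho$. The value $\rho=0$ is their plug-in rule and $\rho=1$ is SURE. Both are allowed unless otherwise stated. After subtracting a constant, the criterion is

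$$R(\lambda)=\sum_ks_k^{\gamma-1}b_k^2(z_k^2+1-\rho)-2T(\lambda),\qquad T(\lambda)=\sum_ks_k^{\gamma-1}b_k,\tag{2}$$

or equivalently

$$R(\lambda)=\sum_ks_k^{\gamma-1}\left[b_k^2(z_k^2-1)-2a_kb_k-\rho b_k^2\right].\tag{3}$$

For large $\lambda$, $R$ is negative and tends to zero. Its minimum is therefore attained and negative, and we denote a minimizer by $\hat\lambda_\gamma$. All minimizers are global, and ties may be broken in any measurable way.

**Proposition 1.** Let $t>0$.

(i) If $R\ge0$ on $[0,t]$, then $\hat\lambda_\gamma>t$.

(ii) If $\hat\lambda_\gamma>t$, then $R(\lambda)\ge-2T(t)$ for all $\lambda\ge0$.

(iii) Let $X(\lambda)=\sum_ka_kb_kz_k^2=\|\hat\theta(\lambda)\|^2/\lambda$. Then $\lambda\ell'=D-X$. For $\gamma=2$ one has $\lambda T=D$ and

$$\lambda R=X-2D+(1-\rho)\sum_ka_kb_k.\tag{4}$$

**Proof.** Part (i) holds because the minimum is negative. For (ii), $R(\lambda)\ge R(\hat\lambda_\gamma)\ge-2T(\hat\lambda_\gamma)$ and $T$ is decreasing. Part (iii) follows from $\lambda a_k'=a_kb_k$ and $\lambda s_kb_k=a_k$. ■

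So ML and the rule with $\gamma=2$ use the same statistic $X$. The first compares it with $D$ and the second with about $2D$. This is the source of the factor two below.

## 3. A FINITE SAMPLE COMPARISON FOR ARBITRARY REGRESSORS

**Theorem 2.** Let $G$ have full column rank and let $\bar\theta$ be arbitrary. Fix $j\le m$, put $t=1/s_j$, and write $\Lambda=\Lambda(t)$, $D=D(t)$. Then

$$\mathbb P(\hat\lambda_{ML}>t)\ge\mathbb P\left(|\xi_1|>\sqrt\Lambda+2\sqrt D\right),\tag{5}$$

$$\mathbb P(\hat\lambda_2>t)\le\exp\left\{-\tfrac12\left(\sqrt{2\Lambda}-3\sqrt D-\|\nu\|\right)_+^2\right\}.\tag{6}$$

Consequently, along any sequence of problems with $D+\|\nu\|^2=o(\Lambda)$,

$$\mathbb P(\hat\lambda_2>t)\le\mathbb P(\hat\lambda_{ML}>t)^{2-o(1)}.$$

**Proof.** Let $0\le r\le1<q$. The function $\Lambda(\cdot)$ is concave and vanishes at zero, so

$$\Lambda(qt)-\Lambda(rt)\le(1-r)\Lambda+(q-1)D.$$

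Every $a_k$ is increasing, and $a_j(qt)-a_j(rt)\ge(q-1)/[(q+1)(1+r)]$. Hence

$$\ell(rt)-\ell(qt)\ge\frac{(q-1)z_j^2}{(q+1)(1+r)}-(1-r)\Lambda-(q-1)D.$$

The right side is positive for all $r\in[0,1]$ when

$$z_j^2>\frac{q+1}{q-1}\Lambda+2(q+1)D.$$

For $q=1+\sqrt{\Lambda/D}$ this threshold is $(\sqrt\Lambda+2\sqrt D)^2$. Since $|z_j|$ is stochastically at least as large as $|\xi_j|$, (5) follows.

Now suppose $\hat\lambda_2>t$. By Proposition 1(ii), $\int_0^tR\,d\lambda\ge-2D$. By (4), the integral equals $\sum_ka_k(t)(z_k^2+1-\rho)-2\Lambda$. Therefore $\sum_ka_k(t)z_k^2\ge2\Lambda-3D$, and

$$f(\xi):=\Big(\sum_ka_k(t)\xi_k^2\Big)^{1/2}\ge\sqrt{2\Lambda}-\sqrt{3D}-\|\nu\|.$$

The function $f$ is 1-Lipschitz and $\mathbb Ef\le\sqrt D$. The Gaussian concentration inequality $\mathbb P(f\ge\mathbb Ef+x)\le e^{-x^2/2}$, $x\ge0$, gives (6).

For the last claim, $D\ge1/2$ forces $\Lambda\to\infty$. The bounds (5) and (6) are then $e^{-(1+o(1))\Lambda/2}$ and $e^{-(1+o(1))\Lambda}$. ■

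The condition $D=o(\Lambda)$ expresses severe ill-conditioning. For example, $s_k=\exp(-k^p)$ with any $p>0$ gives $D$ of order $j$ and $\Lambda$ of order $j^{1+p}$.

## 4. TAIL PROPERTIES UNDER GEOMETRIC DECAY OF THE SINGULAR VALUES

In the rest of the paper we assume that, for fixed $\delta>0$, $K\ge1$ and $M$,

$$K^{-1}Ne^{-\delta k}\le s_k\le KNe^{-\delta k},\qquad|\eta_k|\le M,\qquad k=1,\dots,m.\tag{7}$$

Here $N\ge1$ measures the signal to noise ratio. The experiments of Aravkin et al. [2012] have $\delta=\frac49\log10$.

The letters $c,C$ denote positive constants that do not depend on $m$, $N$ or $t$, and $f\asymp g$ means $cg\le f\le Cg$. We put

$$\tau_u=e^{\delta u}/N,\qquad J=\delta^{-1}\log N,$$

so that $\tau_J=1$. We write $i(u)$ for the number of indices $k\in\{1,\dots,m\}$ with $k\le u$.

**Lemma 3.** Under (7), for every real $u$,

$$|a_k(\tau_u)-\mathbf 1\{k\le u\}|\le Ke^{-\delta|k-u|},\qquad a_k(\tau_u)b_k(\tau_u)\asymp e^{-\delta|k-u|}.\tag{8}$$

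Moreover $\sum_ka_kb_k\le C$, $D(\tau_u)=i(u)+O(1)$, and

$$D(1/s_j)=j+O(1),\qquad\Lambda(1/s_j)=\delta j^2/2+O(j).$$

Finally, for any weights $p_k\in[0,1]$ and any $0<\varepsilon<1$,

$$\log\mathbb P\Big(\sum_kp_k\xi_k^2\ge x\Big)\le-\frac{1-\varepsilon}2x+\frac{\log(1/\varepsilon)}2\sum_kp_k.\tag{9}$$

**Proof.** The product $\tau_us_k$ is within a factor $K$ of $e^{\delta(u-k)}$. This gives (8), and summation gives the claims on $\sum a_kb_k$ and $D$. The term $\log(1+s_k/s_j)$ is $\delta(j-k)+O(1)$ for $k\le j$, and $O(e^{-\delta(k-j)})$ otherwise. Inequality (9) is the Chernoff bound with parameter $(1-\varepsilon)/2$, combined with $1-(1-\varepsilon)p\ge\varepsilon^p$. ■

Let $\phi(x)=e^x/(1+e^x)^2$ be the logistic density, and define

$$H(x)=\sum_{k\in\mathbb Z}\phi(x+\delta k),\qquad h=\min_xH(x).$$

The average of $H$ over a period is $1/\delta$. The function $H$ is not constant, because the Fourier transform $\pi\omega/\sinh(\pi\omega)$ of $\phi$ has no real zeros. Hence $0<\delta h<1$.

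**Theorem 4.** Assume (7) with $N$ fixed, and let $t\to\infty$ with $t\le1/s_m$. The following hold uniformly over all such $m$, $G$ and $\bar\theta$.

(a) $-\log\mathbb P(\hat\lambda_{ML}>t)\sim(\log t)^2/(4\delta)$.

(b) For $1<\gamma<2$, $-\log\mathbb P(\hat\lambda_\gamma>t)\asymp\log t$.

(c) For $\gamma=2$,

$$(1-o(1))\frac{(\log t)^2}{2\delta}\le-\log\mathbb P(\hat\lambda_2>t)\le C(\log t)^2.$$

If $s_k=s_0e^{-\delta k}$ exactly, the middle term is asymptotic to $(\log t)^2/(2\delta^2h)$.

(d) For $\gamma>2$, $-\log\mathbb P(\hat\lambda_\gamma>t)\asymp t^\beta$, where $\beta=\min(\gamma-2,1)$.

**Proof.** *Reductions.* Absorbing $N$ into $K$, take $N=1$. Then $\|\nu\|\le C$. For any event $E$ and any $p>1$, Hölder's inequality applied to the likelihood ratio gives

$$\mathbb P_\nu(E)\le\mathbb P_0(E)^{1/p}\exp\frac{\|\nu\|^2}{2(p-1)}.$$

The same holds with the two measures exchanged. Since $p$ can be arbitrarily close to one, it suffices to treat $\nu=0$.

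The ratios $s_j/s_{j+1}$ are bounded. By monotonicity in $t$ we may therefore take $t=1/s_j$, so that $j=\delta^{-1}\log t+O(1)$.

*Part (a).* The lower bound on the probability follows from (5) and Lemma 3. For the upper bound put $t_i=1/s_i$, $t_{m+1}=\infty$ and $a_k(\infty)=1$. If $t_i<\hat\lambda_{ML}\le t_{i+1}$, then $\ell(\hat\lambda_{ML})\le\ell(0)=0$ implies

$$\sum_ka_k(t_{i+1})z_k^2\ge\Lambda(t_i).$$

The weights sum to $i+O(1)$. By (9) with $\varepsilon=1/i$, the probability is at most $\exp\{-\delta i^2/4+Ci\log i\}$. Summing over $i\ge j$ proves (a).

*Lower bounds on the probabilities in (b)–(d).* Given $\lambda\le t$, choose $k\le j$ with $e^{\delta k}\asymp1+\lambda$. Then $b_k(\lambda)\ge c$, so

$$R(\lambda)\ge ce^{-\delta(\gamma-1)k}z_k^2-2T(\lambda).$$

From $b_l\le\min\{1,(\lambda s_l)^{-1}\}$ we get

$$T(\lambda)\le\begin{cases}Ce^{-\delta(\gamma-1)k},&1<\gamma<2,\\ Cke^{-\delta k},&\gamma=2,\\ Ce^{-\delta k},&\gamma>2.\end{cases}\tag{10}$$

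By Proposition 1(i), $\hat\lambda_\gamma>t$ as soon as $z_k^2\ge x_k$ for all $k\le j$. Here $x_k$ equals $C$, $Ck$ and $Ce^{\delta(\gamma-2)k}$ in the three cases. Now use independence and

$$\log\mathbb P(\xi_1^2\ge x)\ge-x/2-\log x-C,\qquad x\ge1.\tag{11}$$

This gives the required orders for $\gamma\le3$. For $\gamma>3$ we have $R(\lambda)\ge cz_1^2(1+\lambda)^{-2}-C(1+\lambda)^{-1}$, so the single event $z_1^2\ge Ct$ suffices.

*Upper bound in (b).* Suppose $\hat\lambda_\gamma>t$. Proposition 1(ii) and (10) give

$$\tau_i^{\gamma-1}R(\tau_i)\ge-C(\tau_i/t)^{\gamma-1}.$$

Sum over $i=1,\dots,j$ and use (3). Among the terms $-2a_kb_k-\rho b_k^2$, keep only $-2a_ib_i$. We obtain

$$\sum_kp_k(z_k^2-1)\ge cj-C,\qquad p_k=\sum_{i=1}^j(\tau_is_k)^{\gamma-1}b_k^2(\tau_i).$$

Since $3-\gamma>\gamma-1>0$, each summand of $p_k$ is at most $Ce^{-\delta(\gamma-1)|i-k|}$. Thus $p_k\le C$ and $\sum_kp_k\le Cj$. Rescale the weights and apply (9) with $\varepsilon=1-\zeta$. For large $j$ the log-probability is at most $-c\zeta j+C\zeta^2j$. A small fixed $\zeta>0$ proves (b).

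*Upper bound in (d).* For $1\le\lambda\le t$ we have $T(\lambda)\asymp1/\lambda$, by (10) and the first term of $T$. Take $\lambda$ to be a small fixed multiple of $t$, so that $T(t)\le T(\lambda)/2$. If $\hat\lambda_\gamma>t$, Proposition 1(ii) gives, at this $\lambda$,

$$\sum_ks_k^{\gamma-2}a_kb_k(z_k^2+1)\ge\lambda T(\lambda)\ge c.$$

Because $b_k\le(\lambda s_k)^{-\beta}$ and $s_k^{\gamma-2-\beta}\le C$, it follows that $\sum_ka_k(z_k^2+1)\ge ct^\beta$. As $D(\lambda)=O(\log t)$, (9) with $\varepsilon=1/2$ proves (d).

*Upper bounds in (c).* The general bound follows from (6) and Lemma 3. In the exactly geometric case, rescale $\lambda$ so that $s_0=1$. Then $t=\tau_j$ and $a_kb_k=\phi(\delta(u-k))$ at $\lambda=\tau_u$.

If $\hat\lambda_2>t$, then (4) and Proposition 1(ii) give

$$X(\tau_u)\ge2u-C-Cje^{-\delta(j-u)},\qquad0\le u\le j.$$

Choose $u_*\in[0,1)$ with $H(\delta u_*)=h$, and sum over $u=u_*,u_*+1,\dots,u_*+j-1$. This yields

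$$\sum_kp_kz_k^2\ge j^2-Cj,\qquad p_k=\sum_{i=0}^{j-1}\phi(\delta(u_*+i-k)).$$

Here $p_k\le h$ and $\sum_kp_k\le jh$. By (9), applied to $p_k/h$ with $\varepsilon=1/j$, the log-probability is at most $-j^2/(2h)+O(j\log j)$.

*Matching lower bound in (c).* Suppose that

$$z_k^2\ge x_k:=2k/h+C_1+C_1j\,\mathbf 1\{k=j\},\qquad k\le j.$$

For $0\le u\le j$ write $\phi_k=\phi(\delta(u-k))$. Since $\phi(x)\asymp e^{-|x|}$,

$$\sum_{k\in\mathbb Z}k\phi_k\ge uh-C,\qquad\sum_{k>j}k\phi_k\le Cj\phi_j,\qquad\sum_{k=1}^j\phi_k\ge c.$$

The terms with $k\le0$ in the first sum are nonpositive. Hence

$$X(\tau_u)\ge2u-C+cC_1+(C_1-C)j\phi_j\ge2D(\tau_u)$$

for $C_1$ large. By (4), $R\ge0$ on $[1,t]$. For $\lambda\le1$ we have $R\ge s_1x_1/4-2\sum_ks_k\ge0$, again for $C_1$ large. So $\hat\lambda_2>t$.

Since $\sum_kx_k=j^2/h+O(j)$, (11) shows that this event has log-probability at least $-j^2/(2h)-O(j\log j)$. ■

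**Remark 5.** The theorem also describes the right tail of the achieved parameter MSE. Indeed,

$$MSE_0(\lambda)=\lambda\sum_ka_kb_k+\sum_kb_k^2\eta_k^2 .$$

The second term is at most $\|\bar\theta\|^2$. The first is increasing, and is of order $\min(\lambda,1/s_m)$ for $\lambda\ge1/s_1$. Suppose $N$ is fixed and $\|\bar\theta\|$ is bounded. Then every moment of $MSE_0(\hat\lambda)$ is bounded uniformly in $m$ for ML and for $\gamma\ge2$. For $1<\gamma<2$, all sufficiently high moments diverge with $m$.

## 5. PLUG-IN MINIMIZATION OF THE PARAMETER AND OUTPUT MSE

For $\gamma\le1$, the plug-in rule overfits on typical data. For comparison, recall that the output MSE of least squares is $\sigma^2m$.

**Theorem 6.** Assume (7) and $\rho=0$.

(a) If $0\le\gamma<1$, then $\mathbb P(\hat\lambda_\gamma\le\tau_{m-r})\le e^{-cr}$ for $r=1,\dots,m$.

(b) Let $\gamma=1$, $m\to\infty$ and $\log N=o(m)$. Then each of

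$$\frac{D(\hat\lambda_1)}m,\qquad\frac{MSE_1(\hat\lambda_1)}m,\qquad\frac{\|G(\hat\theta(\hat\lambda_1)-\bar\theta)\|^2}{\sigma^2m}$$

converges in distribution to the law with density $1/(\pi\sqrt{x(1-x)})$ on $(0,1)$. The output MSE of $\hat\theta(\hat\lambda_1)$ is asymptotically one half of that of least squares.

**Proof.** (a) Suppose $\hat\lambda_\gamma\le\tau_{m-r}$ and let $m-r<i\le m$. The plug-in version of (1) at $\hat\lambda_\gamma$ does not exceed its value at $\tau_i$. Every $b_k$ is decreasing in $\lambda$, so

$$s_i^{\gamma-1}\left[b_i^2(\tau_{i-1})-b_i^2(\tau_i)\right]z_i^2\le\sum_ks_k^{\gamma-1}a_k^2(\tau_i)\le Cs_i^{\gamma-1}.$$

The last inequality uses (8) and $0\le\gamma<1$. The bracket is at least $c$. Thus $z_i^2\le C$ for $r$ independent coordinates, which has probability at most $\mathbb P(\xi_1^2\le C)^r$.

(b) Put

$$S_i=\sum_{k\le i}(\xi_k^2-1),\qquad w_k=2\nu_k\xi_k+\nu_k^2,\qquad Y(\lambda)=\sum_kb_k^2w_k.$$

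By (3), (8) and $\max_k\xi_k^2=O_P(\log m)$,

$$R(\tau_u)=S_m-S_{i(u)}+Y(\tau_u)+O_P(\log m),\tag{12}$$

uniformly in $u\in[-\infty,\infty)$. Thus the criterion is a random walk without drift, perturbed by $Y$.

We need two bounds on $Y$. First, $b_k^2\in[0,1]$ is nondecreasing in $k$, so summation by parts gives

$$Y(\lambda)\ge\min\Big\{0,\ \min_i\sum_{k\ge i}w_k\Big\}\qquad\text{for all }\lambda.$$

Since $\mathbb Ee^{-w_k/2}=1$, Doob's maximal inequality shows that the right side is below $-x$ with probability at most $e^{-x/2}$.

Second, $\sup_{\lambda\ge1}|Y(\lambda)|\le\sum_kb_k^2(1)|w_k|$. The mean of this bound is at most

$$C\sum_k\frac{\sqrt{s_k}+s_k}{(1+s_k)^2}\le C.\tag{13}$$

Write $\hat\lambda_1=\tau_{\hat u}$ and $\hat\imath=i(\hat u)$. Comparing $R(\hat\lambda_1)$ with $R(\tau_i)$ for $J\le i\le m$ gives

$$S_{\hat\imath}\ge\max_{J\le i\le m}S_i-O_P(\log m)\ge\max_{0\le i\le m}S_i-o_P(\sqrt m).$$

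The second step uses Kolmogorov's inequality and $J=o(m)$.

By Donsker's theorem, $S_{\lfloor mx\rfloor}/\sqrt{2m}$ converges weakly to Brownian motion on $[0,1]$. Its maximizer is almost surely unique and has the arcsine law [Mörters and Peres, 2010]. If processes converge weakly in the uniform norm to a continuous limit with a unique maximizer, then points maximizing them up to $o_P(1)$ converge in law to that maximizer [van der Vaart and Wellner, 1996, Theorem 3.2.2]. Hence $\hat\imath/m$ has the arcsine limit.

This limit has no atom at zero, so $\mathbb P(\hat\lambda_1\ge1)\to1$. On that event $\sum_kb_k^2\nu_k^2\le C$, as in (13). By (8), at $\lambda=\hat\lambda_1$,

$$D=\hat\imath+O(1),\qquad\sum_ka_k^2=\hat\imath+O(1),\qquad\sum_ka_k^2\xi_k^2=\hat\imath+O_P(\sqrt m).$$

The squared output error is $\sigma^2\sum_k(a_k\xi_k-b_k\nu_k)^2$. This proves the three limits.

Finally, $a_k\xi_k-b_k\nu_k=\xi_k-b_kz_k$, and $R(\hat\lambda_1)<0$ implies $\sum_kb_k^2z_k^2\le\sum_k(2b_k-b_k^2)\le m$. The normalized output error is therefore at most $2+2\|\xi\|^2/m$, which is uniformly integrable. Its mean converges to the arcsine mean $1/2$. ■

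## 6. EQUIVALENCE WITH MARGINAL LIKELIHOOD MAXIMIZATION IN GROWING DIMENSION

For fixed $m$, Theorem 6 of Aravkin et al. [2012] gives $\hat\lambda_{ML}\to\|\bar\theta\|^2/m$. We now let $N\to\infty$ with $m\ge J$, so that the weakest direction is never measured accurately. The role of $m$ is then played by $J$. An analogous ML formula for noise-free interpolation is studied by Karvonen et al. [2020].

**Theorem 7.** Consider a sequence of problems satisfying (7), with $N\to\infty$ and $m\ge J$. Assume

$$\|\bar\theta\|^2\to A\in(0,\infty),\qquad\lim_{i\to\infty}\limsup_{N\to\infty}\sum_{k>i}\eta_k^2=0.\tag{14}$$

Then $J\hat\lambda_{ML}\to A$ in probability. Moreover, for $\gamma>0$, and also for $\gamma=\rho=0$,

$$\hat\lambda_\gamma/\hat\lambda_{ML}\to1\ \text{in probability}\iff\gamma=2.$$

**Proof.** Realize all the problems with one infinite sequence $(\xi_k)$. Almost surely $\xi_k^2=O(\sqrt k)$. Except in the last step, we fix such a realization.

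*The range $\lambda\ge J^{-2}$.* Here $D\ge J-O(\log J)$. By (14), $\sum_ka_k^2\eta_k^2\to A$ uniformly. By (8),

$$\sum_ka_k^2\xi_k^2/s_k=\lambda\sum_ka_kb_k\xi_k^2=O(\lambda\sqrt D).$$

Expanding $\lambda X=\sum_ka_k^2(\eta_k+\xi_k/\sqrt{s_k})^2$ and bounding the cross term by Cauchy–Schwarz, we get, uniformly,

$$X(\lambda)=(1+o(1))A/\lambda+o(D(\lambda)).\tag{15}$$

*The range $0<\lambda\le J^{-2}$.* The ratio $a_k/a_1$ is nondecreasing in $\lambda$ and at least $s_k/s_1$. By (14) there is a fixed $i_0$ such that, for large $N$ and every $\lambda$,

$$\sum_{k\le i_0}a_k^2z_k^2/s_k\ge ca_1^2.\tag{16}$$

For $\lambda\le1$ we also have $D/a_1\le D(1)/a_1(1)\le CJ$. Therefore, uniformly in this range,

$$\frac XD\ge\frac{ca_1}{J\lambda}=\frac c{J(\lambda+1/s_1)}\to\infty.\tag{17}$$

*Marginal likelihood.* By (17) and Proposition 1(iii), $\ell'<0$ on $(0,J^{-2}]$. Hence $\hat\lambda_{ML}>J^{-2}$, and $X=D$ at this point. Then (15) gives $\hat\lambda_{ML}D(\hat\lambda_{ML})\to A$. In particular $\hat\lambda_{ML}\to0$. Since $D\sim J$ uniformly on $[J^{-2},1]$, the first claim follows.

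*The case $\gamma=2$.* By (4) and (17), $R\ge0$ on $[0,J^{-2}]$. On $[1,\infty)$ we have $R\ge-2D(1)\ge-CJ$. On the remaining interval put $\lambda=xA/J$. Then (15) gives, uniformly,

$$R=\frac{J^2}A\left[\frac{1+o(1)}{x^2}-\frac{2+o(1)}x\right].$$

At $x=1$ this is asymptotic to $-J^2/A$. So the minimizer lies in this interval and satisfies $x\to1$.

*The case $\gamma>2$.* From (2) and (16),

$$\lambda^2R\ge\sum_ks_k^{\gamma-2}\left(a_k^2z_k^2/s_k-2\lambda a_k\right)\ge N^{\gamma-2}a_1(ca_1-C\lambda).$$

As $a_1/\lambda=(\lambda+1/s_1)^{-1}$, it follows that $R\ge0$ on a fixed interval $[0,c']$ for large $N$. Thus $\hat\lambda_\gamma>c'$, whereas $\hat\lambda_{ML}\to0$.

*The case $\gamma<2$.* A positive minimizer satisfies

$$\sum_ks_k^\gamma b_k^3z_k^2=\sum_ks_k^\gamma b_k^3(\lambda s_k+\rho).\tag{18}$$

Fix any $\mu=\tau_u$ with $1\le u\le m$, and put

$$p_k=(\mu s_k)^\gamma b_k^3(\mu),\qquad B=\sum_kp_k(\mu s_k+\rho).$$

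For $0<\gamma<2$, and for $\gamma=\rho=0$, the terms of $B$ decay geometrically in $|k-u|$. Hence $B\le C$, while $p_{\lfloor u\rfloor}\ge c$.

Suppose $|\log(\hat\lambda_\gamma/\mu)|\le\varepsilon\le1$. Then $|\log(b_k(\hat\lambda_\gamma)/b_k(\mu))|\le\varepsilon$ for every $k$, so (18) implies

$$e^{-7\varepsilon}B\le\sum_kp_kz_k^2\le e^{7\varepsilon}B.$$

Given the other coordinates, $z_{\lfloor u\rfloor}^2$ must lie in an interval of length $C\varepsilon$. Its square root then lies in an interval of length $C\sqrt\varepsilon$. Since $|z_{\lfloor u\rfloor}|$ has density at most one,

$$\mathbb P\left(|\log(\hat\lambda_\gamma/\mu)|\le\varepsilon\right)\le C\sqrt\varepsilon.\tag{19}$$

The choice $\mu=A/J$ is admissible for large $N$. With $\varepsilon$ small, it rules out the equivalence. ■

The bound (19) is uniform in $N$ and $\bar\theta$. For these weights, no signal to noise ratio makes the estimate concentrate at a point of $[\tau_1,\tau_m]$.

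## 7. APPLICATION TO THE STABLE SPLINE KERNEL

Consider an FIR model of order $m\le n$ whose regressor matrix satisfies

$$cnI\preceq G^\top G\preceq CnI.\tag{20}$$

Take the prior $N(0,\lambda Q)$ with the first order stable spline kernel $Q_{ik}=\alpha^{\max(i,k)}$. Both $\alpha\in(0,1)$ and $\sigma$ are fixed.

Section 2 applies with $GQ^{1/2}$ and $Q^{-1/2}\bar\theta$ in place of $G$ and $\bar\theta$. The case $\gamma=1$ is still the output MSE, and $\gamma=2$ corresponds to the weight $G^\top GQG^\top G$. Here the ill-conditioning comes from the prior, even though the input is well conditioned.

**Proposition 8.** Assume (20). Let $\bar\theta=(g_1,\dots,g_m)^\top$, where $g\ne0$ is a fixed sequence with $\sum_k\alpha^{-k}g_k^2<\infty$. Let $n\to\infty$ with $m/\log n\to\infty$, and put

$$A=\sum_{k\ge1}\frac{(g_k-g_{k+1})^2}{\alpha^k(1-\alpha)}.$$

(a) Both $\hat\lambda_{ML}\log n$ and $\hat\lambda_2\log n$ converge in probability to $A\log(1/\alpha)$. The corresponding squared output errors are $O_P(\log n)$.

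(b) For the plug-in rule with $\gamma=1$, the squared output error divided by $\sigma^2m$ has the arcsine limit, and its mean tends to $1/2$.

**Proof.** Write $Q=\Delta\Gamma\Delta$, with $\Delta=\mathrm{diag}(\alpha^{k/2})$ and $\Gamma_{ik}=\alpha^{|i-k|/2}$. The matrix $\Gamma$ is the correlation matrix of a stationary first order autoregression. Its eigenvalues are therefore bounded above and away from zero, uniformly in $m$. With (20), this gives $s_k\asymp n\alpha^k$. We may thus take $N=n$ and $\delta=\log(1/\alpha)$.

Since $Q$ is the covariance of Brownian motion at the times $\alpha^k$,

$$x^\top Q^{-1}x=\sum_{k<m}\frac{(x_k-x_{k+1})^2}{\alpha^k(1-\alpha)}+\frac{x_m^2}{\alpha^m}.\tag{21}$$

So $\|\eta\|^2\to A$, and (7) holds.

It remains to check the second condition in (14). Suppose first that $g$ has finite support. By (21), $\|Q^{-1}\bar\theta\|$ is then bounded in $m$, and

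$$\sum_k\alpha^{-k}\eta_k^2\le Cn\sum_k\frac{\eta_k^2}{s_k}=Cn\sigma^2\,\bar\theta^\top Q^{-1}(G^\top G)^{-1}Q^{-1}\bar\theta\le C.$$

This gives the condition in that case. For general $g$, truncation after $l$ terms changes $\eta$ by at most $C(\sum_{k>l}\alpha^{-k}g_k^2)^{1/2}$ in norm, uniformly in $m$ and $n$. Hence (14) holds.

Theorems 6 and 7 now give the stated limits. For the error bound in (a), note that $A/(2J)\le\hat\lambda\le1$ with probability tending to one. On this event,

$$\sum_ka_k^2\xi_k^2\le\sum_ka_k(1)\xi_k^2=O_P(J),\qquad\sum_kb_k^2\nu_k^2\le\frac{\|\eta\|^2}{4\hat\lambda}=O(J).\quad■$$

## 8. CONCLUSIONS

For geometrically decaying singular values, the weight $(G^\top G)^2$ has two characterizations. Among the powers $\gamma>1$, it is the smallest for which the upper tail of the estimated hyperparameter is lighter than every polynomial. Under (14), it is also the only positive power that remains equivalent to the marginal likelihood in growing dimension.

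The advantage of ML suggested by Aravkin et al. [2012] is confirmed against their parameter and output criteria. Against their weighted criterion it is reversed in the far upper tail, by a factor of at least two in the exponent.

The analysis covers one hyperparameter and a known noise variance. The tail comparison concerns overestimation of $\lambda$ only, and the limit laws are not numerical predictions for the ten-parameter experiments that motivated them. The constants in Theorem 4(b) and (d), and the joint tuning of scale and decay rate, remain open.

## REFERENCES

A. Aravkin, J.V. Burke, A. Chiuso, and G. Pillonetto. On the estimation of hyperparameters for Empirical Bayes estimators: Maximum Marginal Likelihood vs Minimum MSE. In *16th IFAC Symposium on System Identification*, Brussels, 2012.

A. Aravkin, J.V. Burke, A. Chiuso, and G. Pillonetto. Convex vs non-convex estimators for regression and sparse estimation: the mean squared error properties of ARD and GLasso. *Journal of Machine Learning Research*, 15:217–252, 2014.

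S. Arlot and F. Bach. Data-driven calibration of linear estimators with minimal penalties. In *Advances in Neural Information Processing Systems 22*, 2009.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

L. Cavalier and Yu. Golubev. Risk hull method and regularization by projections of ill-posed inverse problems. *The Annals of Statistics*, 34:1653–1677, 2006.

T. Chen, H. Ohlsson, and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes – revisited. *Automatica*, 48:1525–1535, 2012.

Y. Ju, T. Chen, B. Mu, and L. Ljung. On the influence of ill-conditioned regression matrix on hyper-parameter estimators for kernel-based regularization methods. In *59th IEEE Conference on Decision and Control*, 2020.

Y. Ju, B. Wahlberg, and H. Hjalmarsson. Excess mean squared error of empirical Bayes estimators. arXiv:2503.11863, 2025.

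T. Karvonen, G. Wynne, F. Tronarp, C. Oates, and S. Särkkä. Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA Journal on Uncertainty Quantification*, 8:926–958, 2020.

A. Kneip. Ordered linear smoothers. *The Annals of Statistics*, 22:835–866, 1994.

S.C. Kou and B. Efron. Smoothers and the $C_p$, generalized maximum likelihood, and extended exponential criteria: a geometric approach. *Journal of the American Statistical Association*, 97:766–782, 2002.

H. Li and F. Werner. Empirical risk minimization as parameter choice rule for general linear regularization methods. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56:405–427, 2020.

F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette, and F. Wübbeling. Risk estimators for choosing regularization parameters in ill-posed problems – properties and limitations. *Inverse Problems and Imaging*, 12:1121–1155, 2018.

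P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

B. Mu, T. Chen, and L. Ljung. On asymptotic properties of hyperparameter estimators for kernel-based regularization methods. *Automatica*, 94:381–395, 2018.

G. Pillonetto and A. Chiuso. Tuning complexity in regularized kernel-based regression and linear system identification: the robustness of the marginal likelihood estimator. *Automatica*, 58:106–117, 2015.

G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46:81–93, 2010.

W.E. Strawderman. Minimax adaptive generalized ridge regression estimators. *Journal of the American Statistical Association*, 73:623–627, 1978.

A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

M. Woodroofe. On model selection and the arc sine laws. *The Annals of Statistics*, 10:1182–1194, 1982.
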